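# Adaptive test on mixture components when a few labels can be verified

Claude

*Autonomous unpublished manuscript*

**Summary:** Two samples of size $n$ come from mixtures with the same known, varying mixing-weights, and we test whether their components are equal. The statistician may ask for the hidden labels of $m$ observations, chosen sequentially after looking at the data. We consider bounded densities on $[0,1]^d$, a fixed number of components, none of them rare, and differences of Besov smoothness $s>0$. We determine the $\mathbb L_2$ minimax rate of testing up to constants, for all $2\le m\le n$ and with no condition on the rank of the weights. The rate has five regimes. In one of them, $m$ well chosen labels are worth a fully labelled sample of size $\sqrt{nm}$. When $s<d/4$, a vanishing fraction of the labels gives the rate of fully labelled data. One procedure adapts to $s$ in any compact interval, with a $\ln\ln n$ loss in three regimes and none inside the other two. When $m$ and the information in the weights are powers of $n$, we prove that no sequential choice of labels avoids this loss.

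**Key words:** Adaptation, Besov spaces, hypothesis testing, minimax theory, mixture models, sequential design.

*Mathematics Subject Classification:* 62G10, 62G20, 62L05.

## 1 Introduction

In a mixture with varying mixing-weights, each observation has a hidden label, and only the probabilities of the labels are known. Autin and Pouet [1] tested whether two such samples have the same components and found the rate $n^{-2s/(4s+1)}$ on the real line. In [2] they proved that ignorance of $s>1/4$ replaces $n$ by $n/\sqrt{\ln\ln n}$. This completed the work of Butucea and Tribouley [7], and it is the loss found by Spokoiny [19] in white noise.

These results require the smallest eigenvalue $K$ of the Gram matrix of the weights to stay away from zero, and the tests deteriorate when $K$ is small. In the prostate screening example of [2], $K$ is about $0.03$ if half of the patients test positive. In that example, however, a label can be obtained by a biopsy. It is natural to ask how many labels must be verified to make up for poor weights, and which ones.

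We answer this question for bounded densities on $[0,1]^d$, when each component has an average weight bounded away from zero. Let $N=nK$ and $\alpha=s/(4s+d)$, and define

$$
r(s,x):=\min\left\{\Big(\frac{x}{N^2}\Big)^{\alpha},\ \max\left[\sqrt{\frac{\ln m}{m}},\ \min\Big\{m^{-1/4},\Big(\frac{x}{nm}\Big)^{\alpha}\Big\},\ \Big(\frac{x}{n^2}\Big)^{\alpha}\right]\right\}. \tag{1.1}
$$

The first term is infinite if $N=0$. Over all sequential ways of verifying $m$ labels, the minimax rate is $r(s,1)$. A procedure that does not know $s$ attains $r(s,\ln\ln n)$. If $m$ and $N\vee1$ are powers of $n$, this cannot be improved on any interval of values of $s$.

For uninformative weights ($N=0$) and $m=n^\mu$, the rates are as follows.

| Budget | Minimax rate | Loss for adaptation |
|---|---|---|
| $0<\mu<\frac{2s}{2s+d}$ | $\sqrt{\ln m/m}$ | none |
| $\frac{2s}{2s+d}<\mu<\min(1,\frac{4s}{d})$ | $(nm)^{-\alpha}$ | $(\ln\ln n)^{\alpha}$ |
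| $\frac{4s}{d}<\mu<\frac{8s}{4s+d}$ | $m^{-1/4}$ | none |
| $\frac{8s}{4s+d}<\mu<1$, or $\mu=1$ | $n^{-2\alpha}$ | $(\ln\ln n)^{\alpha}$ |

For general weights, the rate is the better of this one and the rate $N^{-2\alpha}$ obtained without labels. The latter is the rate of [1] when $d=1$ and $K$ is bounded below.

Verifying a set of observations chosen independently of the data cannot do better than $(N+m)^{-2\alpha}$ (Remark 4.1). It therefore helps only when $m\gg nK$, whereas the rate $(nm)^{-\alpha}$ beats $N^{-2\alpha}$ as soon as $m\gg nK^2$. Also, when $K\to0$, the rate $n^{-2\alpha}$ of fully labelled data is attainable with $o(n)$ labels if and only if $s<d/4$. The value $1/4$, a technical restriction in [2], is here a real threshold.

The closest work is that of Black and Ye [5] on verification queries for mixtures on a finite alphabet. In total variation, they obtain trade-offs between samples and queries when the sample is smaller than the alphabet. They also obtain a nearly optimal number of queries when the sample is large enough to estimate the mixture. They allow rare components, which we do not. The regime $(nm)^{-\alpha}$ lies between their two situations, and varying weights and adaptation do not arise in their model. Li et al. [16, 17] proposed two-sample tests with actively chosen labels and studied their level and power, without minimax rates. Testing from an unlabelled pool was formalized by Balcan et al. [3]. A product trade-off of similar shape occurs in likelihood-free testing [12].

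Several of our ingredients have precedents. Spending labels on coinciding observations is in the spirit of [5]. Our search over signal strengths follows Levin's strategy (see [14]) and the algorithms for the most biased coin problem [15]. Hiding a signal among heavy cells is a classical device in closeness testing [4]. The main new difficulty is the lower bound for adaptation. A sequential design can correlate the likelihood ratios of different resolution levels, so the usual orthogonality argument fails. Lemma 6 shows that it cannot correlate most pairs of levels.

Section 2 gives the set-up and Section 3 the procedure. Section 4 contains the upper bound (Theorem 1) and the lower bounds (Theorems 2 and 3). The technical lemmas are in Section 5.

## 2 Model and testing problem

Fix $d\ge1$, $M\ge2$, $R>1$, $\kappa>0$ and $0<s_\star<s^\star$. Let $\omega(1),\dots,\omega(n)$ be known probability vectors in $\mathbb R^M$. The $2n$ pairs $(U_i,Y_i)$ and $(V_i,Z_i)$ are independent. The labels $U_i$ and $V_i$ have law $\omega(i)$. Given $U_i=l$, the feature $Y_i$ has density $p_l$. Given $V_i=l$, the feature $Z_i$ has density $q_l$. All these densities are defined on $[0,1]^d$ and bounded by $R$. Put

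$$
\Gamma^{(n)}=\frac1n\sum_{i=1}^n\omega(i)\omega(i)^\top,\qquad K=\lambda_{\min}(\Gamma^{(n)}),\qquad N=nK\in[0,n].
$$

**Assumption 1.** *[No rare component] For every $l$, $\ n^{-1}\sum_i\omega_l(i)\ge\kappa$.*

This is weaker than the assumption $K\ge\kappa$ of [2], because $K\le\Gamma^{(n)}_{ll}\le n^{-1}\sum_i\omega_l(i)$.

**Definition 2.1.** *A procedure with budget $m$ observes all the features, asks for at most $m$ labels one after another, and returns $\Delta\in\{0,1\}$. Each request may depend on the features, on the previous answers and on external randomization.*

Let $r_0=\lfloor s^\star\rfloor+1$. The Besov ball $\mathcal B^s_{2,\infty}(R)$ consists of the functions whose difference of order $r_0$ and step $v$ has $\mathbb L_2$-norm at most $R|v|^s$, for every $v$, on the part of the cube where it is defined. As in [2], only the differences $\nabla_l=p_l-q_l$ are assumed smooth. Let

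$$
\Theta_0=\{\nabla_l=0\ \text{for all }l\},\qquad
\Theta_1(s,\varepsilon)=\{\nabla_l\in\mathcal B^s_{2,\infty}(R)\ \text{for all }l,\ \ \max_l\|\nabla_l\|_2\ge\varepsilon\}.
$$

**Definition 2.2.** *For $I\subset[s_\star,s^\star]$ and a function $\varepsilon(\cdot)$, the risk of a procedure is*

$$
\mathcal R(\Delta,I,\varepsilon)=\sup_{\Theta_0}\mathbb P(\Delta=1)+\sup_{s\in I}\ \sup_{\Theta_1(s,\varepsilon(s))}\mathbb P(\Delta=0).
$$

An empty supremum is zero. Note that $\Theta_1(s,\varepsilon)$ is empty if $\varepsilon>R$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters and on a prescribed risk $\gamma\in(0,1)$.

## 3 The test procedure $\Delta^\star$

Let $\mathcal Q_j$ be the family of the $k_j=2^{jd}$ dyadic cubes of side $2^{-j}$, called cells of level $j$. Put $b_j=n/k_j$. Let $P_j$ be the orthogonal projection on the functions that are, on each cell, polynomials of degree less than $r_0$ in each variable. The Whitney–Jackson inequality (see [11]) gives

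$$
\|h-P_jh\|_2\le C_02^{-js}\qquad\text{for }h\in\mathcal B^s_{2,\infty}(R). \tag{3.1}
$$

For $S\subset\mathcal Q_j$, let $\Phi_S$ list, cell by cell, a basis of these polynomials on the cells of $S$, orthonormal for $k_j$ times the Lebesgue measure. Define the energies

$$
e_Q(h)=k_j\|\mathbf 1_QP_jh\|_2^2,\qquad e_S(h)=\sum_{Q\in S}e_Q(h).
$$

Then $|\Phi_S|\lesssim1$ pointwise, $|\int\Phi_Sh|^2=e_S(h)/k_j^2$ and $e_Q(\nabla_l)\le R^2$. The average of $e_Q(h)$ over $\mathcal Q_j$ is $\|P_jh\|_2^2$.

**Definition 3.1.** *[Probes] Fix a component $l$, a set $S\subset\mathcal Q_j$, a depth $b$ with $1\le bk_j\le n$, and a confidence $z\ge1$. For the $\lceil bk_j\rceil$ indices $i$ with the largest $\omega_l(i)$, ties being broken in a fixed order, let*

$$
\xi_i=\mathbf 1_{\{U_i=l\}}\Phi_S(Y_i)-\mathbf 1_{\{V_i=l\}}\Phi_S(Z_i).
$$

*The probe raises an alarm if*

$$
W:=\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle>C_1\big(b\sqrt{|S|z}+bz+z^2\big),
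$$

*where $C_1$ is given by Lemma 1. The depth is full if $b=b_j$.*

*When $N\ge2$, the blind probe uses the same rule with $S=\mathcal Q_j$, $b=N/k_j$, all indices $i$, and $\xi_i=Ka_l(i)(\Phi_S(Y_i)-\Phi_S(Z_i))$. Here $a(i)=(\Gamma^{(n)})^{-1}\omega(i)$ are the inverse mixing-weights of [18].*

A blind probe needs no label. Any other probe needs $\lesssim b|S|$ labels in expectation.

The procedure uses a set of levels $\mathcal J$ and a number $x\ge1$ with $|\mathcal J|\le4e^x$. When $s$ is known, $x=1$ and $\mathcal J$ consists of one level, specified in Proposition 4.2. When $s$ is unknown, $x=\ln\ln n$ and $\mathcal J=\{j:k_j\le n^2\}$, with $n\ge16$.

Let $D$ be a large constant, and suppose for now that $m$ exceeds a large constant $m_0$. Put

$$
\lambda=\ln m,\quad y=\min(x,\lambda),\quad B_j=\frac m{b_j},\quad A_j=\sqrt{yB_j},\quad \tau_j=\frac{\lambda B_j}{A_j}=\frac{\lambda A_j}{y}.
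$$

Thus about $B_j$ cells of level $j$ can be verified entirely. Let $j_0$ be the first level with $A_{j_0}\ge\lambda$, and call its cells *blocks*. Put $\beta=B_{j_0}$ and $\mathcal J'=\{j_0\}\cup\{j\in\mathcal J:j>j_0,\ k_j\le n\}$. Since $B_0\le1$, we have $j_0\ge1$. Hence, for $j\in\mathcal J'$,

$$
A_{j_0}\le2^{d/2}\lambda,\qquad\lambda\le A_j\le\sqrt{ym},\qquad\beta\ge\lambda^2/y,\qquad|\mathcal J'|\le\min(5e^y,2\lambda+1). \tag{3.2}
$$

The following stages are run for each $l$. All random selections are independent of each other and of the data.

1. **No labels.** If $N\ge2$, run the blind probe at every $j\in\mathcal J$, with confidence $z_j=D\min(x,1+j)$.

2. **Close pairs.** Let $j_1$ be the first level with $k_{j_1}\ge n^2/m$. Verify every observation that shares its cell of level $j_1$ with another observation. Run the full-depth probe on $\mathcal Q_{j_1}$ with confidence $D$, and on $\mathcal Q_j$ with confidence $z_j$ for $j\in\mathcal J$, $j>j_1$. Isolated observations do not contribute to these statistics.

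3. **Whole blocks.** Select each block with probability $m/n$ and verify it entirely. For every $j\in\mathcal J'$, run the full-depth probe with confidence $Dy$ on the set of level-$j$ cells lying in selected blocks.

4. **Parts of blocks.** For every $j\in\mathcal J'$ and every $w\in3D\beta\cdot\{1,2,4,\dots\}$ with $w\le\tau_j$, select each block with probability $\min(1,w/k_{j_0})$. In each selected block, keep each cell of level $j$ with probability
$$
\frac{D\tau_jg\beta}{wB_j},\qquad\text{where }\ g=1+\frac{\tau_j}{\lambda w}+\frac{\lambda}{b_j}.
$$
Run the full-depth probe with confidence $3\lambda$ on the cells kept in that block.

5. **Single cells.** For every $j\in\mathcal J'$ and every $w\in D\tau_j\cdot\{1,2,4,\dots\}$ with $e:=wA_j/m\le R^2$, select each cell of level $j$ with probability $\min(1,w/k_j)$. On each selected cell, run successively the probes with confidence $2^t$ and depth $D2^t/(6e)$, for $t=0,1,\dots$, up to the first $t$ with $2^t\ge3\lambda$. Abandon the cell as soon as a probe gives no alarm. Only an alarm at the last step counts.

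These stages are well defined. By (3.2), $\tau_jg/B_j\le1+1/\lambda+\lambda^2/\sqrt m\le3$, so the probability in Stage 4 is at most one. The depths in Stage 5 lie in $[1,b_j]$ when $D\ge6R^2$.

**Definition 3.2.** *[Test $\Delta^\star$] Run the five stages with $m/C_2$ in place of $m$, where $C_2$ is a large constant. If $m/C_2<m_0$, run only Stage 1. Reject if an alarm is raised. If more than $m$ labels would be needed, stop and reject.*

## 4 Minimax and adaptive optimality of $\Delta^\star$

**Theorem 1 (Upper bound).** *Let $\gamma\in(0,1)$. There is a constant $C$ such that the following hold for all $n\ge16$, all $2\le m\le n$ and all weights satisfying Assumption 1.*

*(a) For each $s\in[s_\star,s^\star]$, the version of $\Delta^\star$ with known $s$ satisfies $\mathcal R(\Delta^\star,\{s\},Cr(\cdot,1))\le\gamma$.*

*(b) The version with unknown $s$ satisfies $\mathcal R(\Delta^\star,[s_\star,s^\star],Cr(\cdot,\ln\ln n))\le\gamma$.*

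The theorem follows from two propositions, one for each type of error. The constants are chosen in the order $D,m_0,C_2,C$.

**Proposition 4.1.** *If $D$, $m_0$ and $C_2$ are large enough, the first-type error of $\Delta^\star$ is at most $\gamma/2$.*

*Proof.* Write $m$ for the parameter used in the stages. By Lemma 1, Stages 1 to 3 raise an alarm with probability

$$
\lesssim e^{-D}+e^{x-Dx}+\sum_{j\ge0}e^{-D(1+j)}+e^{y-Dy}.
$$

Stages 4 and 5 examine $\lesssim\lambda m$ blocks or cells in expectation, and each gives an alarm with probability at most $m^{-3}$. The total is at most $\gamma/4$ for large $D$ and $m_0$.

We now show that the expected number of labels is $\lesssim m$, with a constant depending on $D$. Stage 2 costs at most $(2n)^2R/k_{j_1}\le4Rm$, and Stage 3 at most $2m$.

In Stage 4, the pair $(j,w)$ costs

$$
\lesssim\tau_jb_jg=\frac{m\lambda}{A_j}+\frac{m\lambda}{yw}+\tau_j\lambda .
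$$

Since $\tau_j/\beta\le A_j/\lambda$, there are at most $1+\log_2(A_j/\lambda)$ values of $w$. The ratios $A_j/\lambda\ge1$ grow geometrically in $j$, so the first terms sum to $O(m)$. The second terms sum over $w$ to $O(m/\lambda)$, and there are $O(\lambda)$ levels. The third terms sum to $O(\lambda^4\sqrt m)$.

In Stage 5, step $t\ge1$ is reached with probability at most $\exp(-2^{t-1})$. The new labels needed at this step belong to indices unused in the earlier steps. A selected cell therefore costs $\lesssim1/e=m/(wA_j)$, and the pair $(j,w)$ costs $\lesssim m/A_j$. There are $O(\lambda)$ values of $w$, so the total is $\lesssim\sum_jm\lambda/A_j\lesssim m$.

By Markov's inequality, the true budget is exceeded with probability at most $\gamma/4$ when $C_2$ is large. □

**Proposition 4.2.** *If $D$ and then $C$ are large enough, the second-type error of $\Delta^\star$ on $\Theta_1(s,Cr(s,x))$ is at most $\gamma/2$.*

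*Proof.* Let $\varepsilon=Cr(s,x)$; we may assume $\varepsilon\le R$. Exceeding the budget leads to rejection, so the budget can be ignored. If $m/C_2<m_0$, the maximum in (1.1) is bounded below, and only case (I) below can occur. Otherwise, replacing $m$ by $m/C_2$ changes $r$ by a bounded factor, and we again write $m$ for the parameter of the stages. The letter $H$ denotes quantities that tend to infinity with $C$.

Let $j_s$ be the first level with $C_02^{-j_ss}\le\varepsilon/2$. This is the level used when $s$ is known. By (3.1), some $l$ satisfies

$$
\|P_j\nabla_l\|_2^2\ge\varepsilon^2/2\qquad\text{for all }j\ge j_s.
$$

Moreover $k:=k_{j_s}\lesssim\varepsilon^{-d/s}$. Thus $\varepsilon\ge C(x/T)^\alpha$ implies $T\varepsilon^4\ge Hxk$, and (1.1) leaves three cases:

- (I) $N^2\varepsilon^4\ge Hxk$;
- (II) $n^2\varepsilon^4\ge Hxk$ and $m\varepsilon^4\ge H$;
- (III) $nm\varepsilon^4\ge Hxk$ and $m\varepsilon^2\ge H\lambda$.

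In each case $k\le n^2$, so $j_s\in\mathcal J$.

*Cases (I) and (II).* The confidence $z=z_{j_s}$ satisfies $z\lesssim x$, $z\lesssim k$ and $z\varepsilon^2\lesssim1$. Let $n'$ be $N$ in case (I) and $n$ in case (II). A probe on $S=\mathcal Q_{j_s}$ with depth $b=n'/k$ has $be_S\ge n'\varepsilon^2/2$, while

$$
\sqrt{kz}+z+z^2k/n'\lesssim n'\varepsilon^2/\sqrt H.
$$

Lemma 1 settles case (I), and also case (II) when $j_s>j_1$. If $j_s\le j_1$, use the probe at level $j_1$. There $k_{j_1}\asymp n^2/m$, and $be_S\ge n\varepsilon^2/2$ has to dominate $\sqrt{k_{j_1}}+1+k_{j_1}/n\lesssim n/\sqrt m$. It does, because $m\varepsilon^4\ge H$.

*Case (III).* If $k>n$, case (II) holds. Otherwise $j=\max(j_s,j_0)$ belongs to $\mathcal J'$, and we drop the index $j$. Put $E_Q=me_Q(\nabla_l)/A$. By (III) and (3.2), the average of $E_Q$ over $\mathcal Q_j$ is at least $H$. Let $\bar E_G$ be the average of $\min(E_Q,\tau)$ over the cells of a block $G$. At least one of the following holds:

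$$
\operatorname{avg}_Q E_Q\mathbf 1_{\{E_Q\ge D\tau\}}\ge\frac H2,\qquad
\operatorname{avg}_G\bar E_G\mathbf 1_{\{\bar E_G\ge3D\beta\}}\ge\frac H{4D},\qquad
\operatorname{avg}_G\min(\bar E_G,\beta)\ge\frac H{12D^2}.
$$

Indeed, if the first fails then $\operatorname{avg}_G\bar E_G\ge H/(2D)$, which gives the second or the third.

In the first situation, attach to each cell with $E_Q\ge D\tau$ the value $w\in(E_Q/2,E_Q]$ of Stage 5. With probability at least $1-e^{-H/4}$, some such cell is selected for its own $w$. On that cell, step $t$ satisfies the condition of Lemma 1 with the factor $D/18$, so it fails with probability $\lesssim2^{-t}/D$. All steps succeed with probability $1-O(1/D)$.

In the second situation, the same argument shows that, with probability at least $1-e^{-H/(8D)}$, Stage 4 selects a block $G$ for some $w\le\bar E_G$. Let $S$ be the set of cells kept in $G$. The sum over $S$ of $\min(E_Q/\tau,1)$ has mean at least $Dg$. By Lemma 2, with probability at least $1-4/D$,

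$$
be_S=\frac\lambda\tau\sum_{Q\in S}E_Q\ge\frac{D\lambda g}2 .
$$

The mean of $|S|$ is $D\tau g/w\le D\lambda g^2$, so $|S|\le D^{3/2}\lambda g^2$ with probability at least $1-D^{-1/2}$. For $z=3\lambda$ we then have $\sqrt{|S|z}+z+z^2/b\lesssim D^{3/4}\lambda g$. Lemma 1 applies with a factor of order $D^{1/4}$.

In the third situation, apply Lemma 2 to the numbers $\min(\bar E_G/\beta,1)$ and the selection of Stage 3. With probability $1-O(D^2/H)$, the set $S$ of that stage satisfies $\sum_{Q\in S}E_Q\ge BH/(24D^2)$, that is, $be_S\ge AH/(24D^2)$. Also $|S|\le DB$ with probability at least $1-1/D$. For $z=Dy$, (3.2) then gives $\sqrt{|S|z}+z+z^2/b\lesssim D^2A$, and Lemma 1 applies.

In each situation the error is at most $\gamma/2$ once $D$, and then $H$, are large. □

We turn to the lower bounds.

**Theorem 2 (Lower bound).** *Let $\gamma\in(0,1)$. There is $c>0$ such that, for all $2\le m\le n$, all weights and all $s\in[s_\star,s^\star]$, every procedure with budget $m$ satisfies $\mathcal R(\Delta,\{s\},cr(\cdot,1))\ge\gamma$.*

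*Proof.* **Step 1: the priors.** Let $\theta$ be a unit eigenvector of $\Gamma^{(n)}$ for $K$, and put $u_i=\langle\theta,\omega(i)\rangle$. Then $|u_i|\le1$ and $\sum_iu_i^2=N$.

Take a nonzero $\psi$ of class $C^{r_0}$, supported inside the unit cube, with $|\psi|\le1$ and $\int\psi=0$. We require its copies $\psi_Q$ on all dyadic cubes, rescaled without change of height, to be pairwise orthogonal. A tensor product of Daubechies wavelets [9] at a fine enough scale, suitably normalized, has these properties.

Let $\delta=\min(1/2,R-1)$. For a level $j$ and $0<a\le\delta/3$, we use the alternatives

$$
p_l=p,\qquad q_l=p\,(1+\theta_lh),\qquad h=a\sum_{Q\in\mathcal Q_j}\zeta_Q\psi_Q ,
$$

with one of two priors.

- Under $\pi(j,a,\eta)$, $p=1$ and the $\zeta_Q$ are independent. They equal $+1$ and $-1$ with probability $\eta/2$ each, and $0$ otherwise.
- Under $\pi^\sharp(j,a)$, a set $\mathcal H$ containing half of the cells is drawn uniformly. On $\mathcal H$, $p=1+\delta$ and $\zeta_Q=0$. Elsewhere, $p=1-\delta$ and the $\zeta_Q$ are independent signs.

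The corresponding null has the same $p$ and $h=0$. We have $\max_l\|\nabla_l\|_2\ge\|h\|_2/(2\sqrt M)$. The difference of order $r_0$ of $h$ has norm $\lesssim\|h\|_2\min(1,(2^j|v|)^{r_0})$. Hence there is $c_0>0$ such that all $\nabla_l$ belong to $\mathcal B^s_{2,\infty}(R)$ whenever $\|h\|_22^{js}\le c_0$.

**Step 2: the likelihood ratio.** Fix a procedure, and let $\mathbb P_0,\mathbb P_1$ be the laws of its observations under the null and alternative priors. Under both, the $U_i$ are independent of everything else and have the same law, so we count them as randomization. We may assume that exactly $m$ distinct labels $V_{i_1},\dots,V_{i_m}$ are requested. Let $\mathcal F_t$ be generated by the randomization, the features and the first $t$ answers. Let $L_t=d\mathbb P_1/d\mathbb P_0$ on $\mathcal F_t$. Up to the prior mass outside $\Theta_1$, the risk is at least $1-\mathbb E_0(1-L_m)_+$.

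Given $h$ and $Z_i$, the label $V_i$ equals $l$ with probability $\omega_l(i)(1+\theta_lh(Z_i))/(1+u_ih(Z_i))$. Therefore

$$
L_t=L_{t-1}(1+X_t\hat h_t),\qquad X_t=\theta_{V_{i_t}}-u_{i_t},\qquad
\hat h_t=\mathbb E_1\Big[\frac{h(Z_{i_t})}{1+u_{i_t}h(Z_{i_t})}\,\Big|\,\mathcal F_{t-1}\Big].
$$

Under $\mathbb P_0$, the $X_t$ are martingale differences with $|X_t|\le2$ and conditional variances $v_t\le1$. Since $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$,

$$
\mathbb E_0[-\ln(L_m/L_0)\mid\mathcal F_0]\le\mathbb E_0\Big[\sum_t\hat h_t^2\,\Big|\,\mathcal F_0\Big]. \tag{4.1}
$$

Let $n_Q$ be the number of observations of both samples in $Q$. Let $m_Q(t)$ be the number verified by time $t$, and $m_Q=m_Q(m)$. Put $w_i(t)=\theta_{V_i}$ if $i$ has been verified by time $t$, and $w_i(t)=u_i$ otherwise. Define

$$
L_Q^\pm(t)=\prod_i\big(1\pm aw_i(t)\psi_Q(Z_i)\big),\qquad\bar L_Q=\frac{L_Q^++L_Q^-}2,\qquad\Lambda_Q=\frac12\ln\frac{L_Q^+}{L_Q^-},
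$$

$$
S_Q^0=\sum_iu_i\psi_Q(Z_i),\qquad S_Q(t)=\sum_{t'\le t}X_{t'}\psi_Q(Z_{i_{t'}}).
$$

Given $\zeta_Q\neq0$, the posterior mean of $\zeta_Q$ is $\tanh\Lambda_Q$. Thus, if $Z_{i_t}\in Q$,

$$
\hat h_t=\mathbb P_1(\zeta_Q\ne0\mid\mathcal F_{t-1})\,g_t,\qquad\bar L_Q(t)=\bar L_Q(t-1)(1+X_tg_t),
$$

where

$$
g_t=a\psi_Q(Z_{i_t})\tanh\Lambda_Q(t-1)+O(a^2). \tag{4.2}
$$

Since $|\operatorname{artanh}z-z|\le|z|^3$ for $|z|\le1/2$,

$$
\Lambda_Q(t)=aS_Q^0+aS_Q(t)+O(a^3n_Q)=\Lambda_Q(0)+aS_Q(t)+O(a^3m_Q(t)). \tag{4.3}
$$

The inequality $\tanh^2(z+z')\le2z^2+2|z'|$ now gives

$$
g_t^2\lesssim a^4\big((S_Q^0)^2+S_Q(t-1)^2+n_Q\big), \tag{4.4}
$$

$$
g_t^2\lesssim a^2\Lambda_Q(0)^2+a^4\big(S_Q(t-1)^2+m_Q(t)\big). \tag{4.5}
$$

Let $\varepsilon=c'r(s,1)\le c'$, with $c'$ small. Let $j$ be the last level with $2\varepsilon2^{js}\le c_0$, and write $k=k_j\asymp\varepsilon^{-d/s}$ and $b=n/k$. Then $\varepsilon\le c'T^{-\alpha}$ implies $T\varepsilon^4/k\lesssim c'^4$. In particular $N^2\varepsilon^4/k\lesssim c'^4$. We distinguish cases according to the term that attains the maximum in (1.1). In each case the separation will be $\gtrsim\varepsilon$.

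**Step 3: the terms $n^{-2\alpha}$ and $\min(m^{-1/4},(nm)^{-\alpha})$.** Use $\pi^\sharp(j,a)$ with $a=\varepsilon$. If $\varepsilon\le c'n^{-2\alpha}$, reveal all the labels. By Lemma 4, the Kullback divergence is $\lesssim n^2a^4/k\lesssim c'^4$, and Pinsker's inequality concludes.

For the other term we prove

$$
\mathbb E_0[-\ln L_m]\lesssim a^4\big(N^2/k+m+mn/k\big), \tag{4.6}
$$

whose right side is again $\lesssim c'^4$. The role of $\mathcal H$ is to make crowded cells useless. The posterior weight of $\mathcal H$ is proportional to $\prod_{Q\notin\mathcal H}\varrho_Q$, where

$$
\varrho_Q=\Big(\frac{1-\delta}{1+\delta}\Big)^{n_Q}\bar L_Q(t)\in\big[6^{-n_Q},(1-\delta)^{n_Q}\big].
$$

At most $k/4$ cells contain more than $8b$ observations. So every $\mathcal H$ contains at least $k/4$ cells $Q'$ with $\varrho_{Q'}\ge6^{-8b}$. If $Q\notin\mathcal H$, exchanging $Q$ with such a $Q'$ multiplies the weight by $\varrho_{Q'}/\varrho_Q$. Each new set arises from at most $k/2$ exchanges. Hence, at all times,

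$$
\mathbb P_1(\zeta_Q\ne0\mid\mathcal F_t)\le\bar\pi_Q:=\min\big(1,\,2\cdot6^{8b}(1-\delta)^{n_Q}\big).
$$

The variable $\bar\pi_Q$ is $\mathcal F_0$-measurable and satisfies $\bar\pi_Qn_Q\lesssim1+b$.

Let $O_Q=\sum_{i\ne i'}u_iu_{i'}\psi_Q(Z_i)\psi_Q(Z_{i'})$. Then $(S_Q^0)^2\le n_Q+|O_Q|$ and $m_Q|O_Q|\le m_Q^2+O_Q^2$. Given $\mathcal H$, the $\psi_Q(Z_i)$ are independent and centred under the null, so $\sum_Q\mathbb E_0O_Q^2\lesssim N^2/k$. By (4.4), Lemma 3 and $m_Q\le n_Q$,

$$
\mathbb E_0\sum_t\hat h_t^2\lesssim a^4\sum_Q\mathbb E_0\big[\bar\pi_Qn_Qm_Q+O_Q^2\big]\lesssim a^4\big(m(1+b)+N^2/k\big).
$$

Together with (4.1) and Lemma 4(i), this proves (4.6).

**Step 4: the term $\sqrt{\ln m/m}$.** Consider the priors $\pi(j,a,\eta)$ with $a=\varepsilon/\sqrt\eta$ and $\eta\in\{4^{-1},\dots,4^{-J}\}$. Take $J$ as large as possible subject to $4^{-J}\ge\max(\varepsilon,k^{-1/4})$. Then $J\asymp\ln(1/\varepsilon)\gtrsim\ln m$. With prior probability $1-O(k^{-3/4})$, the number of nonzero $\zeta_Q$ lies between $\eta k/2$ and $2\eta k$. On this event $\varepsilon\lesssim\|h\|_2\le2\varepsilon$.

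For small $c'$ we have $Na^2/k\le k^{-1/4}$ and $a\le\sqrt\varepsilon$. Lemma 4(ii) gives $\mathbb E_0|L_0-1|\lesssim c'^2$. Let $\mathcal G$ be the event that $|\ln L_Q^\pm(0)|\le1/J$ for all $Q$, both signs and all $\eta$. Each logarithm is a sum of independent terms bounded by $2\sqrt\varepsilon$, with total mean and variance $O(k^{-1/4})$. By Bernstein's inequality, $\mathbb P_0(\mathcal G^c)\to0$ as $c'\to0$, uniformly.

We work on $\mathcal G$ and write $\mathbb E'$, $\mathbb P'$ for conditioning on $\mathcal F_0$ under $\mathbb P_0$. We have

$$
\frac{L_t}{L_0}=\prod_Q\big(1+\eta\mathcal M_Q(t)\big),\qquad\mathcal M_Q(t)=\frac{\bar L_Q(t)-\bar L_Q(0)}{1-\eta+\eta\bar L_Q(0)}.
$$

Since $\bar L_Q(0)\le3/2$, each $\mathcal M_Q$ is a centred martingale bounded below by $-2$. From $z-\ln(1+z)\le\min(z^2,|z|)$ for $z\ge-1/2$, we get

$$
\mathrm{KL}_\eta:=\mathbb E'[-\ln(L_m/L_0)]\le\eta\sum_Q\mathbb E'\min\big(\mathcal M_Q(m)^2,|\mathcal M_Q(m)|\big).
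$$

Fix $Q$. Let $\mathcal S$ be the event that $m_Q(t)\ge a^{-2}$ or $\bar L_Q(t)>3$ for some $t\le m$. Let $\sigma$ be the first such time, with $\sigma=m$ outside $\mathcal S$. As $|\mathcal M_Q|\le\mathcal M_Q+4$, optional stopping gives

$$
\mathbb E'\big[|\mathcal M_Q(m)|\mathbf 1_{\mathcal S}\big]\le\mathbb E'\mathcal M_Q(\sigma)^2+5\mathbb P'(\mathcal S).
$$

If $\bar L_Q(\sigma)>3$, then $\mathcal M_Q(\sigma)\ge1$. Hence $\mathbb P'(\mathcal S)\le\mathbb P'(a^2m_Q\ge1)+\mathbb E'\mathcal M_Q(\sigma)^2$. Before $\sigma$ we have $\bar L_Q\le3$, so (4.5) and Lemma 3 yield

$$
\mathbb E'\mathcal M_Q(\sigma)^2\lesssim\mathbb E'\big[a^2m_Q/J^2+a^4m_Q(\sigma)^2\big].
$$

Since $a^2m_Q(\sigma)\le\min(2,a^2m_Q)$ and $\eta=\varepsilon^2/a^2$, we obtain

$$
\mathrm{KL}_\eta\lesssim\frac{m\varepsilon^2}{J^2}+\varepsilon^2\sum_Q\mathbb E'\min\big(a^{-2},a^2m_Q^2\big).
$$

The law of the $m_Q$ under $\mathbb P_0$ does not depend on $\eta$. Over the geometric sequence of values of $a$, the minimum sums to $O(m_Q)$. Thus some $\eta$ satisfies $\mathbb E_0[\mathbf 1_{\mathcal G}\mathrm{KL}_\eta]\lesssim m\varepsilon^2/J\lesssim c'^2$. For this $\eta$, Pinsker's inequality gives

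$$
\mathbb E_0(1-L_m)_+\le\mathbb E_0(1-L_0)_++\mathbb E_0(1-L_m/L_0)_+\lesssim c'^2+\mathbb P_0(\mathcal G^c)+c'.
$$

This tends to zero with $c'$. □

**Remark 4.1.** *If the verified set is chosen independently of the data, Lemma 4(i) and (iv) bound the divergence by a multiple of $a^4(N+m)^2/k$. Such designs cannot beat the rate $(N+m)^{-2\alpha}$.*

**Theorem 3 (Price of adaptation).** *Suppose that $2\le m\le n$, $m\asymp n^\mu$ and $N\vee1\asymp n^\nu$, with $0<\mu\le1$ and $0\le\nu\le1$. For every interval $I\subset[s_\star,s^\star]$ of positive length and every $\gamma\in(0,1)$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_\Delta\ \mathcal R\big(\Delta,I,c\,r(\cdot,\ln\ln n)\big)\ge\gamma,
$$

*where the infimum is over all procedures with budget $m$.*

*Proof.* Constants may now depend on $I$ and on the two growth conditions, and $n^{-c}$ denotes some negative power of $n$. The rate is $n^{-\phi(s)+o(1)}$, where

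$$
\phi=\max\big\{2\nu\alpha,\ \min[\mu/2,\ \max(\mu/4,(1+\mu)\alpha),\ 2\alpha]\big\}.
$$

Shrink $I$ to a closed interval on which none of $2\nu\alpha$, $(1+\mu)\alpha$, $2\alpha$ takes the value $\mu/2$ or $\mu/4$. The order of the five exponents is then constant on $I$. If $\phi$ is $\mu/2$ or $\mu/4$, then $r(s,\ln\ln n)=r(s,1)$ for large $n$, and Theorem 2 applies.

Otherwise $r(s,\ln\ln n)\asymp(\ln\ln n/T)^\alpha$ on $I$, for some $T\in\{N^2,nm,n^2\}$ with $N^2\lesssim T$. The formula for $\phi$ leaves four possibilities:

- (A) $T\asymp n^2$;
- (B) $\phi>\mu/2$;
- (C) $\phi>\mu/4$ and $nm/T\le n^{-c}$;
- (D) $\mu/4<\phi<\mu/2$, $\mu<1$ and $T\asymp nm$, in which case we take $T=nm$.

Put $\chi=c_1\ln\ln n$ with $c_1$ small, and $a_j=(\chi k_j/T)^{1/4}$. Define $s_j$ by $a_j2^{js_j}=c_0$. For $s_j\in I$ these relations give

$$
a_j\asymp(\chi/T)^{\alpha(s_j)},\qquad k_j\asymp(T/\chi)^{d/(4s_j+d)}.
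$$

By continuity in $s$, there are $\gtrsim\ln n$ consecutive levels with $s_j\in I$. Among them choose $J\asymp\sqrt{\ln n}$ levels at mutual distances at least $\sqrt{\ln n}$. The prior $\pi(j,a_j,1)$ is supported in $\Theta_1(s_j,cr(s_j,\ln\ln n))$ for small $c$. Let $L_{j,t}$ be its likelihood ratio. It suffices to prove that, uniformly over procedures,

$$
J^{-1}\sum_jL_{j,m}\ge1-o(1)\quad\text{with }\mathbb P_0\text{-probability tending to one.} \tag{4.7}
$$

By Lemma 4(iii), for a constant $C_3$ independent of $c_1$,

$$
\mathbb E_0L_{j,0}^4\le e^{C_3\chi},\qquad\mathbb E_0L_{j,0}L_{j',0}=1\quad(j\ne j'). \tag{4.8}
$$

Thus $J^{-1}\sum_jL_{j,0}\to1$ in $\mathbb L_2$ when $c_1$ is small. In case (A), Lemma 4(iv) gives the same conclusion with all the labels revealed, which proves the theorem in that case.

Let $\mathcal G$ be the event of Lemma 5. In case (B), $\sum_t\hat h_{j,t}^2\lesssim ma_j^2\le n^{-c}$. In case (C), (4.4) and Lemma 3 give

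$$
\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_t\hat h_{j,t}^2\Big]\lesssim a_j^4m(1+b_j)\ln^2n\le n^{-c}.
$$

In both cases, (4.1) and Pinsker's inequality give $\mathbb E_0[\mathbf 1_{\mathcal G}(1-L_{j,m}/L_{j,0})_+]\le n^{-c}$. Markov's inequality and a union bound over the $J$ levels prove (4.7).

In case (D), the labels carry real information at every level. We have $a_j^4mb_j=\chi$, $ma_j^4\le n^{-c}$ and $ma_j^2\ge n^c$. Consequently

$$
\max\big(1/b_j,\ b_j/m,\ a_j^2b_j,\ N/n\big)\le n^{-c}. \tag{4.9}
$$

Let $C_4$ be the constant of Lemma 6. On $\mathcal G$, let $\sigma$ be the last $t\le m$ such that $\sum_{t'\le t}\hat h_{j,t'}^2\le C_4\chi$ for every $j$. Outside $\mathcal G$, let $\sigma=0$. This is a stopping time, because the $\hat h_{j,t}$ are predictable. By Lemma 6(i), $\mathbb P_0(\sigma=m)\to1$.

The conditional fourth moment of $1+X_t\hat h_{j,t}$ is at most $\exp(O(\hat h_{j,t}^2))$. With (4.8), this gives $\mathbb E_0L_{j,\sigma}^4\le e^{C_5\chi}$, where $C_5$ does not depend on $c_1$.

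For $j\ne j'$ put $\mathcal C_{jj'}=\sum_{t\le\sigma}v_t\hat h_{j,t}\hat h_{j',t}$. The process

$$
L_{j,t}L_{j',t}\Big/\prod_{t'\le t}\big(1+v_{t'}\hat h_{j,t'}\hat h_{j',t'}\big)
$$

is a martingale, with mean one by (4.8). Hence $\mathbb E_0[L_{j,\sigma}L_{j',\sigma}e^{-\mathcal C_{jj'}}]\le1$. By Hölder's inequality,

$$
\mathbb E_0L_{j,\sigma}L_{j',\sigma}-1\le\mathbb E_0\big[L_{j,\sigma}L_{j',\sigma}\min(1,|\mathcal C_{jj'}|)\big]\le e^{C_5\chi}\big(\mathbb E_0|\mathcal C_{jj'}|\big)^{1/2}.
$$

Lemma 6(ii) and Jensen's inequality now give

$$
\mathbb E_0\Big(J^{-1}\sum_jL_{j,\sigma}-1\Big)^2\lesssim e^{C_5\chi}\big(J^{-1}+\chi^{1/2}J^{-1/4}\big).
$$

This tends to zero if $C_5c_1<1/8$, and (4.7) follows. □

**Remark 4.2.** *The rates with $N=0$ also hold for the one-population problem of [16] with equal class probabilities. There, an unlabelled pool comes from $(p+q)/2$ and one tests $p=q$. For the upper bound, split the pool into two halves and exchange the two labels in the second half. For the lower bounds, take $\omega(i)=(1/2,1/2)$ and note that the second sample of our priors is such a pool.*

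## 5 Appendix

**Lemma 1.** *There are constants $C_1$ and $H_0$ with the following properties. Under $\Theta_0$, a probe raises an alarm with probability at most $e^{-z}$. If $H\ge H_0$ and*

$$
b\,e_S(\nabla_l)\ge H\big(\sqrt{|S|z}+z+z^2/b\big),
$$

*it fails to raise an alarm with probability $\lesssim1/(Hz)$. For blind probes, the second statement holds for the $l$ that maximizes $e_S(\nabla_l)$.*

*Proof.* For blind probes, the numbers $c_i=Ka_l(i)$ satisfy $|c_i|\le1$, $\sum_ic_i^2\le N$ and $\sum_ic_i\omega_{l'}(i)=N\mathbf 1_{\{l'=l\}}$. So, for both kinds of probes, the $\xi_i$ are independent vectors of dimension $\lesssim|S|$ with

$$
|\xi_i|\lesssim1,\qquad\mathbb E\xi_i\xi_i^\top\preceq\beta_i\,\mathrm{Id},\qquad\sum_i\beta_i\lesssim b.
$$

Under $\Theta_0$ they are centred. We use the inequality of Giné, Latała and Zinn [13] for canonical U-statistics of order two in independent variables, together with decoupling [10]. It states that, with probability at least $1-e^{-z}$,

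$$
W\lesssim\mathsf C\sqrt z+\mathsf Dz+\mathsf Bz^{3/2}+\mathsf Az^2.
$$

Here $\mathsf A$ bounds the kernels, and $\mathsf B^2$ bounds their conditional second moments summed over one index. The sum of all their second moments is $\mathsf C^2$, and $\mathsf D$ is their norm as a bilinear form on $\bigoplus_i\mathbb L_2$.

In our case $\mathsf A\lesssim1$, $\mathsf B^2\lesssim b$ and $\mathsf C^2\lesssim b^2|S|$. Since $|\mathbb E[f(\xi_i)\xi_i]|^2\le\beta_i\,\mathbb Ef(\xi_i)^2$, we also have $\mathsf D\lesssim b$. As $\sqrt b\,z^{3/2}\le bz+z^2$, the first statement follows.

The hypothesis of the second statement implies $bk_jR^2\ge H$, so $bk_j$ is large. For a probe with labels, the chosen indices have average weight at least $\kappa$. Therefore

$$
\mathbb EW=\sum_{i\ne i'}\omega_l(i)\omega_l(i')\,e_S/k_j^2\gtrsim b^2e_S.
$$

For a blind probe, $|\mathbb E\xi_i|^2\le c_i^2e_S/k_j^2$ by the choice of $l$. Hence $\mathbb EW\ge(N^2-N)e_S/k_j^2\gtrsim b^2e_S$.

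In both cases $|\sum_{i'\ne i}\mathbb E\xi_{i'}|^2\lesssim b^2e_S$, and Hoeffding's decomposition gives $\operatorname{Var}W\lesssim b^2|S|+b^3e_S$. For large $H$, the mean is at least twice the threshold. Chebyshev's inequality bounds the failure probability by a multiple of $|S|/(be_S)^2+1/(be_S)\lesssim1/(Hz)$. □

**Lemma 2.** *Select items independently from a finite family of numbers in $[0,1]$. If the selected sum has mean at least $H$, it is at least $H/2$ with probability at least $1-4/H$.*

*Proof.* The variance is at most the mean. Apply Chebyshev's inequality. □

**Lemma 3.** *Let $\mathcal A_t$ be predictable events and $y_t$ predictable Euclidean vectors with $|y_t|\le\mathbf 1_{\mathcal A_t}$. Put $m'=\sum_t\mathbf 1_{\mathcal A_t}$ and $S^*=\max_t|\sum_{t'\le t}X_{t'}y_{t'}|$. Then*

$$
\mathbb E_0\big[(S^*)^4+m'(S^*)^2\mid\mathcal F_0\big]\lesssim\mathbb E_0\big[m'^2\mid\mathcal F_0\big].
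$$

*Proof.* For Hilbert-valued martingales, the inequalities of Burkholder [6] and Doob bound the fourth moment of the maximum by a universal multiple of the second moment of the quadratic variation. Here the quadratic variation is at most $4m'$. The second term follows from the Cauchy–Schwarz inequality. □

**Lemma 4.** *Write $k=k_j$.*

*(i) Under $\pi^\sharp(j,a)$, $\ \mathbb E_0[-\ln L_0]\lesssim N^2a^4/k$.*

*(ii) Under $\pi(j,a,\eta)$ with $Na^2\le k$, $\ \mathbb E_0L_0^2\le\exp(N^2a^4\eta^2/k)$.*

*(iii) Under $\pi(j,a,1)$, $\ \ln\mathbb E_0L_0^4\lesssim N^2a^4/k$. For two such priors at different levels, $\mathbb E_0L_0L_0'=1$.*

*(iv) If the labels of $m'$ fixed indices are revealed with the features, these statements hold with $N+m'$ in place of $N$.*

*Proof.* (i) By convexity of the divergence, we may condition on $\mathcal H$. Under the alternative, the density of $Z_i$ given $Z_1,\dots,Z_{i-1}$ is then

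$$
p\Big(1+u_ia\sum_{Q\notin\mathcal H}\psi_Q\tanh\Lambda_{Q,i}\Big),\qquad\Lambda_{Q,i}=\sum_{i'<i}\operatorname{artanh}\big(au_{i'}\psi_Q(Z_{i'})\big).
$$

The linear part of $\Lambda_{Q,i}$ has second moment at most $a^2N/k$, and the remainder has absolute mean at most $a^3N/k$. Thus $\mathbb E_0\tanh^2\Lambda_{Q,i}\lesssim a^2N/k$. The $i$-th term in the chain rule is $\lesssim u_i^2a^4N/k$, and we sum over $i$.

(ii) For independent draws $h,h'$ from the prior,

$$
\mathbb E_0L_0^2=\mathbb E\prod_i\big(1+u_i^2\langle h,h'\rangle\big)\le\mathbb Ee^{N\langle h,h'\rangle}\le\big(1+\eta^2(\cosh(Na^2/k)-1)\big)^k.
$$

Conclude with $\cosh z-1\le z^2$ for $|z|\le1$.

(iii) At different levels $\langle h,h'\rangle=0$, which gives the second claim. With four independent draws $\zeta^1,\dots,\zeta^4$, the same expansion gives

$$
\mathbb E_0L_0^4\le\mathbb E\exp\Big(\sum_Fc_F\sum_Q\prod_{f\in F}\zeta_Q^f\Big).
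$$

Here $F$ runs over the eleven subsets of $\{1,2,3,4\}$ with at least two elements, and $|c_F|\le Na^2/k$. For each $F$, the inner sum consists of $k$ independent signs. Hölder's inequality and $\cosh z\le e^{z^2/2}$ give the first claim.

(iv) Condition on the revealed labels, whose law is the same under both hypotheses. This replaces $u_i$ by $\theta_{V_i}$ for $m'$ indices. The proofs above use only $|u_i|\le1$ and an upper bound on $\sum_iu_i^2$. □

**Lemma 5.** *In the proof of Theorem 3, there is an event $\mathcal G\in\mathcal F_0$ with $\mathbb P_0(\mathcal G)\to1$ on which, for all chosen levels $j$ and all $Q\in\mathcal Q_j$,*

$$
n_Q\lesssim b_j+\ln n,\qquad|S_Q^0|\lesssim\big(1+\sqrt{N/k_j}\big)\ln n .
$$

*In case (D) we may also require that, for all $y\in\mathbb R^n$,*

$$
\sum_j\frac1{b_j}\sum_{Q\in\mathcal Q_j}\Big(\sum_iy_i\psi_Q(Z_i)\Big)^2\le2\sum_iy_i^2. \tag{5.1}
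$$

*Proof.* The first two bounds follow from Bernstein's inequality and a union bound over polynomially many cells.

The vectors $F_i=(\sqrt{k_j}\,\psi_Q(Z_i)/\|\psi\|_2)_{j,Q}$ are independent, with $\mathbb E_0F_iF_i^\top=\mathrm{Id}$. By (4.9), both $|F_i|^2$ and the dimension are $\lesssim n^{1-c}$. The matrix Chernoff inequality [20] bounds the probability that $\|\sum_iF_iF_i^\top\|>2n$ by the dimension times $(e/4)^{n/\sup|F_i|^2}$. This tends to zero. On the complementary event, $|\sum_iy_iF_i|^2\le2n\sum_iy_i^2$, which gives (5.1). □

**Lemma 6.** *In case (D) of Theorem 3, the following hold uniformly over procedures, with constants independent of $c_1$.*

*(i) There is $C_4$ such that, with $\mathbb P_0$-probability tending to one, $\sum_{t\le m}\hat h_{j,t}^2\le C_4\chi$ for all chosen levels $j$.*

*(ii) For any stopping time $\sigma\le m$ that vanishes outside $\mathcal G$, $\ J^{-2}\sum_{j\ne j'}\mathbb E_0|\mathcal C_{jj'}|\lesssim\chi J^{-1/2}$.*

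*Proof.* We work on $\mathcal G$ and write $\mathbb E'$ for conditioning on $\mathcal F_0$. By (4.9), the cells of level $j$ satisfy

$$
n_Q\lesssim b_j,\qquad(S_Q^0)^2\le n^{-c}b_j,\qquad\sum_Qm_Q^2\lesssim b_jm.
$$

Let $f_{j,t}=\psi_Q(Z_{i_t})S_Q(t-1)$, where $Q$ is the cell of level $j$ containing $Z_{i_t}$. By (4.2), (4.3) and $|\tanh z-z|\le z^2$, we have $\hat h_{j,t}=a_j^2f_{j,t}+\rho_{j,t}$, with

$$
|\rho_{j,t}|\lesssim a_j^2(1+|S_Q^0|)+a_j^4n_Q+a_j^3S_Q(t-1)^2.
$$

Lemma 3, the identity $a_j^4mb_j=\chi$ and (4.9) give

$$
\mathbb E'\sum_tf_{j,t}^2\lesssim b_jm,\qquad\mathbb E'\sum_t\rho_{j,t}^2\lesssim\chi\big(b_j^{-1}+n^{-c}+a_j^2b_j\big)\le n^{-c}. \tag{5.2}
$$

(i) Let $\bar n=\max_Qn_Q\lesssim b_j$. In a given cell, denote the successive values of $S_Q$ by $S_{(0)}=0,S_{(1)},\dots,S_{(m_Q)}$. Summation by parts gives

$$
\sum_{\iota=1}^{m_Q}S_{(\iota-1)}^2\le\sum_{\iota=1}^{m_Q}(\bar n-\iota)\big(S_{(\iota)}^2-S_{(\iota-1)}^2\big).
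$$

Summing over the cells, with $Q$ again the cell visited at time $t$,

$$
\sum_tf_{j,t}^2\le4\bar nm+2\sum_t\big(\bar n-m_Q(t)\big)f_{j,t}X_t .
$$

The last sum is a martingale with variance $\lesssim b_j^3m$. It exceeds $b_jm$ with probability $\lesssim b_j/m\le n^{-c}$. Claim (i) follows from (5.2), Markov's inequality and a union bound over $j$.

(ii) Let $j<j'$, $b=b_j$ and $b'=b_{j'}$. By (5.2) and the Cauchy–Schwarz inequality,

$$
\mathbb E'|\mathcal C_{jj'}|\le\frac{\chi}{m\sqrt{bb'}}\,\mathbb E'|\Sigma|+n^{-c},\qquad\Sigma=\sum_{t\le\sigma}v_tf_{j,t}f_{j',t}. \tag{5.3}
$$

For a cell $Q'$ of level $j'$, contained in the cell $Q$ of level $j$, put

$$
\Psi_{Q'}(t)=\sum_{t'\le t}v_{t'}\psi_Q(Z_{i_{t'}})\psi_{Q'}(Z_{i_{t'}}).
$$

This process is predictable, and $|\Psi_{Q'}|\lesssim b'$. We have

$$
\Sigma=\sum_{Q'}\sum_{t\le\sigma}S_Q(t-1)S_{Q'}(t-1)\big(\Psi_{Q'}(t)-\Psi_{Q'}(t-1)\big).
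$$

Summation by parts gives $\Sigma=\Sigma_1-\Sigma_2-\Sigma_3$, where

$$
\begin{aligned}
\Sigma_1&=\sum_{Q'}S_Q(\sigma)S_{Q'}(\sigma)\Psi_{Q'}(\sigma),\\
\Sigma_2&=\sum_{t\le\sigma}X_t\sum_{Q'}\Psi_{Q'}(t)\big[\psi_Q(Z_{i_t})S_{Q'}(t-1)+\psi_{Q'}(Z_{i_t})S_Q(t-1)\big],\\
\Sigma_3&=\sum_{t\le\sigma}X_t^2\sum_{Q'}\Psi_{Q'}(t)\psi_Q(Z_{i_t})\psi_{Q'}(Z_{i_t}).
\end{aligned}
$$

At each time only one $Q'$ contributes to $\Sigma_3$, so $|\Sigma_3|\lesssim mb'$.

Let $\mathbf S_Q=(S_{Q'})_{Q'\subset Q}$. Lemma 3 applies to this vector martingale with $m'=m_Q$. A cell $Q$ contains $b/b'$ cells $Q'$, so $\sum_{Q'\subset Q}\Psi_{Q'}^2\lesssim bb'$. Since $\Sigma_2$ is a martingale,

$$
\mathbb E'\Sigma_2^2\lesssim bb'\sum_Q\mathbb E'\Big[m_Q\max_t\big(|\mathbf S_Q(t)|^2+S_Q(t)^2\big)\Big]\lesssim b^2b'm.
$$

The contribution of $\Sigma_2$ and $\Sigma_3$ to (5.3) is therefore $\lesssim\chi(\sqrt{b/m}+\sqrt{b'/b})$. This is $o(\chi J^{-1/2})$, by (4.9) and the spacing of the levels.

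It remains to treat $\Sigma_1$. Lemma 3 gives $\sum_Q\mathbb E'[S_Q(\sigma)^2|\mathbf S_Q(\sigma)|^2]\lesssim bm$. By the Cauchy–Schwarz inequality,

$$
\frac{\mathbb E'|\Sigma_1|}{m\sqrt{bb'}}\lesssim\Big(\frac1{mb'}\,\mathbb E'\sum_{Q'}\Psi_{Q'}(\sigma)^2\Big)^{1/2}=:\epsilon_{jj'}.
$$

Now $\Psi_{Q'}(\sigma)=\sum_iy_i\psi_{Q'}(Z_i)$, where $y_{i_t}=v_t\sum_{Q\in\mathcal Q_j}\psi_Q(Z_{i_t})$ for $t\le\sigma$ and the other $y_i$ vanish. This vector depends on $j$ but not on $j'$, and $\sum_iy_i^2\le m$. As (5.1) holds for all vectors simultaneously, $\sum_{j'>j}\epsilon_{jj'}^2\le2$. Hence $\sum_{j'>j}\epsilon_{jj'}\le\sqrt{2J}$, and summing over $j$ proves (ii). □
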